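# Near-Best hp Tree Approximation by Comparing Errors per Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binev proved that an incremental algorithm on a binary tree can find an hp-approximation of complexity $N$ with error at most $\frac{2N-1}{N-n+1}\sigma_n$, where $\sigma_n$ is the best error of complexity $n\le N$. We give a short proof of this theorem based on a different refinement rule: starting from the root, always move to the child with the larger error per degree of freedom. No modified errors are needed, and the estimate comes from one inequality proved by induction over the optimal tree. The complexity bound is unchanged, while the constant improves to $\frac{N}{N-n+1}$. The local errors need only be nonnegative and nonincreasing in the order. For deterministic algorithms that evaluate errors only at nodes of their current tree, the numerator $N$ cannot be replaced by a number smaller than $N-2$.

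**Keywords:** hp-adaptivity, tree approximation, greedy algorithms, near-best approximation.

**MSC numbers:** 41A15, 65D15, 68W25.

## 1 Introduction

A piecewise polynomial approximation can be improved by subdividing a cell (h-refinement) or by raising the order used on it (p-refinement). An hp-adaptive method must share a budget between these two operations, although the benefit of either may appear only after many steps. Binev [2] showed that this can be done incrementally with a near-best result. The purpose of this paper is to give a simpler proof of his theorem.

We use the framework of [2]. The cells are the nodes of an infinite binary tree with root $\mathcal R$, and the children of a node $\Delta$ are denoted by $\Delta'$ and $\Delta''$. A *tree* $T$ is a finite set of nodes that contains $\mathcal R$ and, with every other node, its parent and its sibling. Its set of leaves $\mathcal L(T)$ represents a partition, and its remaining nodes are *internal*.

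For every node $\Delta$ and every integer order $p\ge1$ we are given a local error $e_p(\Delta)\ge0$. Two conditions are imposed in [2], monotonicity in the order,
$$e_{p+1}(\Delta)\le e_p(\Delta), \tag{1.1}$$
and subadditivity at the lowest order,
$$e_1(\Delta')+e_1(\Delta'')\le e_1(\Delta). \tag{1.2}$$

An hp-approximation consists of a tree $T$ and orders $p(\Delta)\ge1$ at its leaves. Its complexity is the sum of the orders, and its error is the sum of the local errors. The best error for the budget $n$ is
$$\sigma_n:=\min\Big\{\sum_{\Delta\in\mathcal L(T)}e_{p(\Delta)}(\Delta)\ :\ \sum_{\Delta\in\mathcal L(T)}p(\Delta)\le n\Big\}, \tag{1.3}$$
where the minimum is over the finitely many admissible pairs $(T,p)$.

The orders can be encoded by a larger "ghost" tree $\mathcal T\supset T$. For $\Delta\in\mathcal T$, let $\mathcal P(\Delta,\mathcal T)$ be the number of leaves of $\mathcal T$ at or below $\Delta$. Using these numbers as orders on $\mathcal L(T)$ gives an hp-approximation of complexity $\#\mathcal L(\mathcal T)$ with error
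$$\mathcal E(\mathcal T,T):=\sum_{\Delta\in\mathcal L(T)}e_{\mathcal P(\Delta,\mathcal T)}(\Delta).$$

Always subdividing the leaf with the largest error is not a near-best strategy, since one cell may absorb many subdivisions without any gain. For h-refinement, Binev and DeVore [3] overcame this with modified errors, which depend also on the ancestors of a cell. A variant with the constant $\frac{N}{N-n+1}$ is analyzed in [2, Section 2] and extended to conforming meshes in [4]. The unmodified rule is treated in [7] under the extra assumption that each child keeps a fixed fraction of its parent's error.

The hp-algorithm of [2], on which the finite element method of [6] relies, adds two further layers: modified hp-errors and a min–max indicator built from them. Its analysis compares both the optimal error and the computed error with a threshold. The first comparison needs a count over the intersection of two trees. The second needs an auxiliary subtree and a double sum over leaves and ancestors, which is controlled by (1.2).

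We replace all three layers by one quotient, the current error on a cell divided by the number of degrees of freedom spent there. The computed error is then exactly $N$ times the quotient at the root, so the second comparison disappears. The first becomes a short induction. As in [2], the evaluation of a local error counts as one operation.

**Theorem 1.1** *Let the local errors $e_p(\Delta)\ge0$ satisfy (1.1). There is an algorithm that starts from $\mathcal T_1=\{\mathcal R\}$, obtains each $\mathcal T_{N+1}$ by subdividing one leaf of $\mathcal T_N$, and provides subtrees $T_N\subset\mathcal T_N$ such that*
$$\mathcal E(\mathcal T_N,T_N)\le\frac{N}{N-n+1}\,\sigma_n\qquad\text{for all integers }1\le n\le N. \tag{1.4}$$
*It computes $(\mathcal T_N,T_N)$ in $\mathcal O\big(\sum_{\Delta\in\mathcal T_N}\mathcal P(\Delta,\mathcal T_N)\big)$ operations.*

**Remark 1.2** The main theorem of [2], Theorem 1.2 there, is the same statement with $2N-1$ in the numerator and with (1.2) as an additional hypothesis. It therefore follows from Theorem 1.1. The trees constructed here need not coincide with those of [2].

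Besides the framework, we take from [2] the trimming recursion (2.1), which is akin to the pruning in [5], and the way of counting operations. The device of returning to the last subdivision below a given node comes from the proof of Theorem 3.3 in [2]. At a single node, our rule is Adams's divisor method of apportionment (see [1]), with leaves as seats and the changing errors as populations.

Section 2 contains the whole proof of Theorem 1.1 and uses no outside results. Section 3 is a complement on the size of the constant.

## 2 Adaptive Strategy and Near-Best Estimate

Suppose that $\mathcal T_N$ has been constructed. For $\Delta\in\mathcal T_N$ write $P_N(\Delta):=\mathcal P(\Delta,\mathcal T_N)$ and define, from the leaves upward,
$$E_N(\Delta):=\begin{cases}e_1(\Delta)&\text{if }\Delta\in\mathcal L(\mathcal T_N),\\[2pt] \min\big\{e_{P_N(\Delta)}(\Delta),\ E_N(\Delta')+E_N(\Delta'')\big\}&\text{otherwise.}\end{cases} \tag{2.1}$$
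In both cases $E_N(\Delta)\le e_{P_N(\Delta)}(\Delta)$. The *error per degree of freedom* at $\Delta$ is
$$r_N(\Delta):=\frac{E_N(\Delta)}{P_N(\Delta)}.$$

To obtain $T_N$, cut every path from the root of $\mathcal T_N$ at its first node with $E_N(\Delta)=e_{P_N(\Delta)}(\Delta)$, making that node a leaf. At the internal nodes of $T_N$ we then have $E_N(\Delta)=E_N(\Delta')+E_N(\Delta'')$, and hence
$$\mathcal E(\mathcal T_N,T_N)=E_N(\mathcal R)=N\,r_N(\mathcal R). \tag{2.2}$$

**Algorithm.** Set $\mathcal T_1:=\{\mathcal R\}$. For $N=1,2,\dots$:

(i) walk from $\mathcal R$ to a leaf of $\mathcal T_N$, always moving to the child with the larger value of $r_N$ (ties are broken in any way);

(ii) add the two children of this leaf to form $\mathcal T_{N+1}$;

(iii) compute $P_{N+1}$, $E_{N+1}$, $r_{N+1}$ at the two new leaves and then along the walk back to $\mathcal R$. At all other nodes the values are unchanged.

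**Lemma 2.1** *The pair $(\mathcal T_N,T_N)$ is computed in $\mathcal O(S_N)$ operations, where $S_N:=\sum_{\Delta\in\mathcal T_N}P_N(\Delta)$.*

**Proof.** If the walk in $\mathcal T_k$ has $\ell$ nodes, then step $k$ costs $\mathcal O(\ell)$ operations, while $S_{k+1}-S_k=\ell+2$. Summing over $k<N$ bounds the cost of $\mathcal T_N$. Extracting $T_N$ takes $\mathcal O(\#\mathcal T_N)$ further operations, and $\#\mathcal T_N\le S_N$. ∎

The quotients never increase as the tree grows:
$$r_{N+1}(\Delta)\le r_N(\Delta),\qquad\Delta\in\mathcal T_N. \tag{2.3}$$
Indeed, $P_{N+1}(\Delta)\ge P_N(\Delta)$, so it suffices to check that $E_{N+1}(\Delta)\le E_N(\Delta)$. At a leaf of $\mathcal T_N$, (1.1) gives $E_{N+1}(\Delta)\le e_{P_{N+1}(\Delta)}(\Delta)\le e_1(\Delta)=E_N(\Delta)$. The inequality then passes from children to parents, since neither entry of the minimum in (2.1) increases.

Now fix $n$ and a pair $(T^\star,p^\star)$ attaining $\sigma_n$ in (1.3). For $\Delta\in T^\star$, let $P^\star(\Delta)\ge1$ be the sum of the orders, and $E^\star(\Delta)\ge0$ the sum of the local errors, over the leaves of $T^\star$ at or below $\Delta$.

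**Lemma 2.2** *If (1.1) holds, then for every $\Delta\in T^\star$ and every $N$ with $\Delta\in\mathcal T_N$,*
$$E^\star(\Delta)\ge\big(P_N(\Delta)-P^\star(\Delta)+1\big)\,r_N(\Delta). \tag{2.4}$$

**Proof.** We use induction from the leaves of $T^\star$ to its root, for all $N$ at once. We may assume that $P_N(\Delta)\ge P^\star(\Delta)$, since otherwise the right side is at most zero.

If $\Delta$ is a leaf of $T^\star$, then by (1.1)
$$E^\star(\Delta)=e_{P^\star(\Delta)}(\Delta)\ge e_{P_N(\Delta)}(\Delta)\ge E_N(\Delta)=P_N(\Delta)\,r_N(\Delta),$$
which implies (2.4).

Otherwise $P_N(\Delta)\ge P^\star(\Delta)\ge2$, so the children of $\Delta$ belong to both $T^\star$ and $\mathcal T_N$. Name them so that $t:=r_N(\Delta')\ge r_N(\Delta'')$. By (2.1),
$$r_N(\Delta)\le\frac{E_N(\Delta')+E_N(\Delta'')}{P_N(\Delta')+P_N(\Delta'')}\le t.$$
Each of $E^\star$, $P^\star$, $P_N$ at $\Delta$ is the sum of its values at the children. Thus (2.4) follows by adding the two inequalities
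$$E^\star(\Delta')\ge\big(P_N(\Delta')-P^\star(\Delta')+1\big)\,t,\qquad E^\star(\Delta'')\ge\big(P_N(\Delta'')-P^\star(\Delta'')\big)\,t.$$

The first is the induction hypothesis for $\Delta'$. The second is trivial unless $P_N(\Delta'')>P^\star(\Delta'')$. In that case $P_N(\Delta'')\ge2$, so an earlier walk has visited $\Delta''$. Let $k<N$ be the last step at which this happened. Then $P_k(\Delta'')+1=P_N(\Delta'')$. That walk chose $\Delta''$ over $\Delta'$, so by (2.3)
$$r_k(\Delta'')\ge r_k(\Delta')\ge r_N(\Delta')=t.$$
The induction hypothesis for $\Delta''$, applied with $k$ in place of $N$, now gives the second inequality. ∎

**Proof of Theorem 1.1.** At the root, $E^\star(\mathcal R)=\sigma_n$, $P^\star(\mathcal R)\le n$ and $P_N(\mathcal R)=N$. Lemma 2.2 and (2.2) yield
$$\sigma_n\ge(N-n+1)\,r_N(\mathcal R)=\frac{N-n+1}{N}\,\mathcal E(\mathcal T_N,T_N).$$
This is (1.4), and Lemma 2.1 gives the operation count. ∎

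## 3 A Lower Bound for the Constant

Our algorithm, like that of [2], evaluates local errors only at nodes it has already created. Among deterministic algorithms of this kind, the numerator in (1.4) is optimal up to an additive 2, even if subadditivity is assumed.

**Proposition 3.1** *Let $N\ge3$. Suppose that a deterministic algorithm grows $\mathcal T_N$ from $\{\mathcal R\}$ by $N-1$ subdivisions and selects $T_N\subset\mathcal T_N$, evaluating local errors only at nodes of its current tree. If a constant $C_N$ satisfies*
$$\mathcal E(\mathcal T_N,T_N)\le\frac{C_N}{N-n+1}\,\sigma_n$$
*for all $1\le n\le N$ and all nonnegative local errors obeying (1.1) and (1.2), then $C_N\ge N-2$.*

**Proof.** Fix two infinite downward paths from $\mathcal R$, one through each child. For all $p$, let $e_p(\Delta)$ be the number of these paths that contain $\Delta$. Conditions (1.1) and (1.2) hold. Every tree has exactly one leaf on each path, so the algorithm returns a pair with error $2$.

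One child of the root has $m\le\lfloor N/2\rfloor$ leaves of $\mathcal T_N$, and hence $m-1$ internal nodes, at or below it. Let $\Lambda$ be the leaf of $\mathcal T_N$ on the chosen path through this child. The segment from $\mathcal R$ to $\Lambda$ has at most $m+1$ nodes.

Now reset the errors to zero at all proper descendants of $\Lambda$. Both conditions still hold. None of these nodes was inspected, so the algorithm returns the same pair, again with error $2$.

On the other hand, subdividing exactly the nodes of the segment from $\mathcal R$ to $\Lambda$ gives a tree with at most $m+2$ leaves. With all orders equal to one its error is $1$, because only the other child of the root contributes. Thus $\sigma_n\le1$ for $n:=\lfloor N/2\rfloor+2\le N$, and
$$C_N\ge2(N-n+1)=2\lceil N/2\rceil-2\ge N-2.\qquad∎$$
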